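# A percolation transition in self-consistent density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-consistent density estimator underlies `fastKDE` and the mutual information estimator `fastMI`. In place of a bandwidth it uses a filter: the connected component of the origin in the set where the empirical characteristic function has modulus above roughly $2/\sqrt n$. This filter has been taken to be bounded. We prove that it can percolate. For normal data in every sufficiently large fixed dimension, and for a smooth mixture in the plane, the filter has infinite volume with probability tending to one, and the estimator does not exist. For normal data in dimension $d$, the transition occurs at thresholds of order $\sqrt{d/n}$, above which the estimator is asymptotically as accurate as the best kernel. The rank-based density estimate inside `fastMI` is inconsistent in high dimension, even under independence. The proofs rest on a theorem that transfers percolation estimates from a Gaussian field to the empirical characteristic function on the whole frequency space. We also give a tuning-free replacement for the filter and prove an oracle inequality for it, without logarithmic loss, in every dimension.

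## 1. Introduction

Many estimators of mutual information (MI) are built on a multivariate density estimate and inherit its sensitivity to the amount of smoothing. Three approaches let the data make this choice.

The first compares candidate estimators through estimates of their risks [4, 10, 11, 23]. The second thresholds the empirical characteristic function (ECF) at a level of order $\sqrt{\ln n/n}$. Ammous, Dedecker and Duval [2] show that this adapts to anisotropic smoothness in an unknown basis, at the cost of a logarithmic factor and a constant to be calibrated. The third is the self-consistent (SC) estimator of Bernacchia and Pigolotti [3], whose threshold, about $2/\sqrt n$, comes from a fixed-point equation.

Sampling noise exceeds this last threshold on a positive fraction of all frequencies, so a further filter is needed. O'Brien et al. [16] keep the connected component of the origin. This gives the `fastKDE` method, which Purkayastha and Song use to estimate MI [17] and differences of entropies [18].

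The consistency theorems in [3, 17] assume bounds on the size of the filter. They do not derive such bounds for the connected component. In [17] that component is stated to be bounded, and the theorem requires both that its volume be $o(\sqrt n)$ and that the volume of its complement tend to zero. These two requirements are incompatible. To our knowledge, the consistency of the tuning-free procedure has therefore remained undecided.

We show that it fails in every dimension $d\ge2$, because the noise above the threshold can form an unbounded network attached to the origin. Write the threshold as approximately $u/\sqrt n$, the standard choice being $u=2$. Our results are as follows.

1. For normal data in high dimension there is a transition at $u\asymp\sqrt d$. Below it the estimator does not exist. Above it the estimator asymptotically attains the risk of the optimal kernel of Watson and Leadbetter [24].
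2. In high dimension, inconsistency persists when the data are replaced by normal scores of ranks, as in `fastMI`.
3. In the plane, every fixed $u$ fails for some mixture of four logistic densities.
4. A star-shaped filter with $u=2$ is consistent in every dimension under a mild condition on the density. Under that condition it also removes the logarithmic loss in [2].

Percolation of smooth random fields goes back to Molchanov and Stepanov [14]. It is now well developed for Gaussian fields [8, 15, 20], and has been transferred from them to shot noise fields [12]. These works use decay of correlations.

An ECF has no such mixing: it is quasi-periodic, and every pattern in it recurs indefinitely. The global topology of level sets of quasi-periodic functions is the subject of Novikov's problem, where functions with many frequencies are viewed as intermediate between ordered and random potentials [9]. Our main tool, Theorem 1, gives a rigorous link of this kind for random frequencies. It obtains the missing independence from successive blocks of digits of the observations.

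Section 2 defines the estimators, and Section 3 states the transfer theorem. The statistical results are in Section 4 and are discussed in Section 5. All proofs are in Section 6.

## 2. Methods

Let $Z_1,\dots,Z_n$ be independent with density $f$ on $\mathbb R^d$ and characteristic function $\phi$. The ECF is $\mathcal C(t)=n^{-1}\sum_j e^{it\cdot Z_j}$. We write $\mathcal V$ for Lebesgue measure, and "whp" for "with probability tending to one as $n\to\infty$". The dimension and the density are fixed in all such limits.

### 2.1. Self-consistent estimation with the contiguous filter

Put $c_n=2\sqrt{n-1}/n$. The stable solution of the fixed-point equation in [3] is
$$
\tilde\phi(t)=\frac{n\,\mathcal C(t)}{2(n-1)}\Big[1+\sqrt{1-c_n^2/|\mathcal C(t)|^2}\Big]\quad\text{if }|\mathcal C(t)|\ge c_n,
$$
and $\tilde\phi(t)=0$ otherwise. Where $|\mathcal C|\ge c_n$, the bounds $|\mathcal C|\le 1$ and $\sqrt{1-x}\ge1-x$ give
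$$
|\mathcal C|/2\le|\tilde\phi|\le|\mathcal C|,\qquad |\tilde\phi-\mathcal C|\le c_n^2/(2|\mathcal C|).\tag{1}
$$
For $u\ge2$, the *contiguous filter* $A_n$ is the connected component of $0$ in $\{|\mathcal C|\ge uc_n/2\}$. Note that $uc_n/2\le u/\sqrt n$. The SC estimator is
$$
\hat f_{SC}(z)=(2\pi)^{-d}\int_{A_n}\tilde\phi(t)e^{-it\cdot z}\,dt.\tag{2}
$$
If $\mathcal V(A_n)=\infty$, then $|\tilde\phi|\ge c_n/2$ on a set of infinite measure. In that case $\tilde\phi\,\mathbb 1_{A_n}$ is not the Fourier transform of any function in $L^1$ or $L^2$, and we say that the estimator *does not exist*.

Our benchmark is the smallest mean integrated squared error of any kernel estimator when the kernel may depend on $f$ [24]:
$$
R_n=(2\pi)^{-d}\int\frac{|\phi|^2(1-|\phi|^2)}{1+(n-1)|\phi|^2}.
$$

### 2.2. The rank-based version

`fastMI` maps ranks to the normal scale and applies (2). It then averages the logarithm of the ratio of the estimated joint density to the product of the estimated marginal densities. We use the usual finite scores $\hat Z_{jl}=\Phi^{-1}\{r_{jl}/(n+1)\}$, where $r_{jl}$ is the rank of observation $j$ in coordinate $l$. Their ECF, filter and density estimate are denoted by $\mathcal C^{\rm rk}$, $A_n^{\rm rk}$ and $\hat g$.

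### 2.3. A star-shaped filter

For a unit vector $\omega$, let $\rho_n(\omega)$ be the smallest maximizer of
$$
r\longmapsto\int_0^r\{|\mathcal C(s\omega)|^2-c_n^2\}\,s^{d-1}ds,\qquad r\ge0.\tag{3}
$$
For almost every $\omega$ the projections $\omega\cdot Z_j$ are distinct. The long-run average of $|\mathcal C(s\omega)|^2$ is then $1/n$, which is less than $c_n^2$ for $n\geq 2$, so the maximizer exists. The same observation shows that $A_n$ is almost surely bounded when $d=1$.

Let $S_n=\{s\omega:0\le s\le\rho_n(\omega)\}$, and define $\hat f_\star$ by (2) with $S_n$ in place of $A_n$. This estimator is affine equivariant and has no free parameter.

## 3. From Gaussian fields to the empirical characteristic function

### 3.1. Formulation

Let $f=\sum_{l=1}^m w_lf_l$ be a mixture whose components have characteristic functions $\phi_l$. We assume:

**(A)** Each $f_l$ is $C^1$ with integrable gradient. For some $a>0$, $\int e^{a|z|}f_l(z)\,dz<\infty$ and $\phi_l(t)=O(e^{-a|t|})$.

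Let $J_j$ be the component from which $Z_j$ is drawn. Define $\mathbb C^m$-valued functions by
$$
T_{n,l}(t)=n^{-1/2}\sum_{j:J_j=l}e^{it\cdot Z_j},\qquad F_n=T_n-\mathbb ET_n.
$$
For $m=1$ this is $F_n=\sqrt n(\mathcal C-\phi)$. Let $W$ be the smooth centered Gaussian field with independent complex components satisfying
$$
\mathbb E\,W_l(t)\overline{W_l(s)}=w_l\phi_l(t-s),\qquad \mathbb E\,W_l(t)W_l(s)=0.
$$

A *local rule* consists of a linear injection $\Lambda:\mathbb R^k\to\mathbb R^d$, a compact set $Q\subset\mathbb R^d$, and a nonempty set $\mathcal B$ of continuous functions $Q\to\mathbb C^m$. The *window* of a site $z\in\mathbb Z^k$ is $\Lambda z+Q$. The site is *$\delta$-bad* for a function $F$ if $F(\Lambda z+\cdot)|_Q$ is at uniform distance at most $\delta$ from $\mathcal B$. *Bad* means $0$-bad, and the other sites are *good*.

On $\mathbb Z^k$ we use the maximum norm $\|\cdot\|$, with boxes $D(z,L)=\{y:\|y-z\|\le L\}$. A *path* has steps of norm one. Let $\mathcal X(F,\delta,z,L)$ be the event that a path of $\delta$-bad sites for $F$ joins $D(z,L)$ to $\{y:\|y-z\|=2L\}$. This event depends only on the windows of $D(z,2L)$. The *bad cluster* of $z$ is the set of sites joined to $z$ by paths of bad sites for $F_n$.

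### 3.2. The transfer theorem

**Theorem 1.** *Assume (A). Suppose that, for some $\delta>0$, $\gamma\in(0,1]$ and all large integers $L$,*
$$
\mathbb P\{\mathcal X(W,\delta,0,L)\}\le\exp(-L^\gamma).\tag{4}
$$
*Then there is a constant $K$ such that, for any $r_n\to\infty$, the following holds whp, simultaneously for all $z$. The bad cluster of $z$ has diameter at most*
$$
(\ln\|z\|)^K\ \text{ if }r_n\le\|z\|\le e^{\ln^3n},\qquad e^{K\ln^2n}\ \text{ if }\|z\|>e^{\ln^3n}.
$$
*In particular, the diameter is $o(\|z\|)$, uniformly over $\|z\|\ge r_n$.*

The proof is in Section 6.1. The second bound covers infinitely many sites at once, so it cannot be obtained by a union bound from a Gaussian approximation.

## 4. Theoretical guarantees

### 4.1. Large sample behaviour of the contiguous filter

**Theorem 2.** *There are absolute constants $d_0$ and $C_0$ with the following properties, for every $u\ge2$.*

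*(a) Suppose that some linear image of $Z_1$ is a nondegenerate normal vector of dimension at least $\max(d_0,9u^2)$. Then $\mathcal V(A_n)=\infty$ whp.*

*(b) Suppose that $Z_1$ is nondegenerate normal in $\mathbb R^d$ and $u\ge C_0\sqrt d$. Then $A_n$ is bounded whp, and $\|\hat f_{SC}-f\|_2^2/R_n\to1$ in probability.*

Part (a) shows that, with known margins, the MI estimator of [17] is whp undefined for every Gaussian copula of sufficiently high dimension. The next result treats ranks. It concerns the independence copula, which satisfies the conditions on the true density in [17].

**Theorem 3.** *Suppose that the data have $d\ge\max(d_0,9u^2)$ independent coordinates with continuous distributions. Then $\mathcal V(A_n^{\rm rk})\ge n^{7/6}$ whp. Consequently, there is $c>0$ such that whp either $\hat g$ does not exist, or both $\|\hat g\|_2^2$ and $n^{-1}\sum_j\hat g(\hat Z_j)$ are at least $cn^{1/6}$.*

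High dimension is not necessary for percolation.

**Theorem 4.** *For every $u\ge2$ there is a mixture of four densities on $\mathbb R^2$, each a product of two logistic densities, for which $\mathcal V(A_n)=\infty$ whp. The same holds for every density on $\mathbb R^d$, $d>2$, having this mixture as a marginal.*

Theorems 2, 3 and 4 are proved in Sections 6.3, 6.4 and 6.5.

### 4.2. An oracle inequality for the star-shaped filter

Let $I_f=\sup_{|\omega|=1}\int_{\mathbb R}|\phi(s\omega)|^2ds$. This is finite exactly when the one-dimensional projections of $f$ are bounded in $L^2$. Examples include bounded densities with compact support, normal densities, and the mixtures in Theorem 4.

**Theorem 5.** *Let $f\in L^2(\mathbb R^d)$ and $I_f<\infty$. There are constants $n_0=n_0(d)$ and $K=K(d,I_f)$ such that, for $n\ge n_0$,*
$$
\mathbb E\|\hat f_\star-f\|_2^2\le(2\pi)^{-d}\inf_S\Big\{26\int_{S^c}|\phi|^2+34\,\frac{\mathcal V(S)}n\Big\}+\frac Kn .
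$$
*The infimum is over all measurable sets star-shaped about the origin. In particular, $\hat f_\star$ is consistent. If $|\phi|$ is nonincreasing along rays, then $\mathbb E\|\hat f_\star-f\|_2^2\le68R_n+O(1/n)$.*

The proof is in Section 6.6. Taking $S$ to be a parallelepiped gives, up to constants, the bound of [2, Theorem 2.1] without its factor $\ln n$. That theorem does not require $I_f<\infty$.

## 5. Concluding remarks

The contiguous filter is guaranteed to be bounded only in dimension one. In higher dimensions, no threshold $u/\sqrt n$ with $u$ depending only on $d$ works for all smooth densities. Software uses a finite frequency grid and so always returns an answer, but the grid cannot then be regarded as an approximation to a well-defined estimator (2). Rule (3) repairs the density estimate while keeping the self-consistent formula and its threshold.

Several questions remain. We have not computed $d_0$, and we do not decide what happens for normal data with $u=2$ in small dimensions $d\ge2$. The mixture in Theorem 4 has extremely elongated components. For ranks we prove that the density estimate diverges, but not that its filter is unbounded, and we do not determine the limit of the MI statistic. Theorem 5 concerns independent observations and does not treat ranks.

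## 6. Technical details

Constants $K,c>0$ may change from line to line and never depend on $n$. We use the Sudakov–Fernique and Borell–TIS inequalities [1]. We also use the Gaussian shift inequality [13]: if $S$ is symmetric and $h$ has Cameron–Martin norm $\|h\|_{CM}$, then
$$
\mathbb P(W-h\in S)\ge e^{-\|h\|_{CM}^2/2}\,\mathbb P(W\in S).\tag{5}
$$
The two-box recursions below follow Sznitman [21] and Ráth [19]. Truncation of white noise with a small loss of level is used as in [15]. Discarding exceptional frequency vectors one scale at a time is a familiar strategy for quasi-periodic operators [5].

### 6.1. Proof of Theorem 1: transfer of percolation estimates

**Step 1: smoothness.** Call a smooth random function $H$ *regular* if
$$
(\mathbb E|\partial^\alpha H(t)|^p)^{1/p}\le(K_1p)^{K_1}\qquad\text{for all }t,\ p\ge2,\ |\alpha|\le d+2.
$$
The field $W$ is regular. So is $F_n$, with $K_1$ independent of $n$, by the Marcinkiewicz–Zygmund inequality and the exponential moment in (A). Apply Sobolev's inequality on unit balls and Markov's inequality with $p=x$. For regular $H$, large $x$ and $r\ge1$, this gives
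$$
\mathbb P\Big\{\sup_{|t|\le r}(|H|+|\nabla H|)>x^{K_1+1}\Big\}\le Kr^de^{-x}.\tag{6}
$$
In particular, for any $s_n\to\infty$,
$$
\sup_{|t|\le s_n}(|F_n|+|\nabla F_n|)\le(\ln s_n)^K\quad\text{whp}.\tag{7}
$$

**Step 2: Gaussian approximation on small boxes.** Fix $K_0$ so that the ball $\{|t|\le K_0L\}$ contains all windows of $D(0,2L)$, for every $L\ge 1$.

**Lemma 1.** *Let $H=n^{-1/2}\sum_j\xi_j$ be regular, where the $\xi_j$ are independent centered random functions with $|\xi_j|\le2$. Let $L\le(\ln n)^{7/\gamma}$. Suppose that on $\{|t|\le K_0L\}$ the covariances of the real and imaginary parts of $H$ differ from those of $W$ by at most $\eta=\exp(-L^{\gamma/4})$. If $L$ exceeds a constant, then*
$$
\mathbb P\{\mathcal X(H,\delta/2,0,L)\}\le2\exp(-L^\gamma).
$$

*Proof.* We use Zaitsev's theorem [25] in coupling form. A sum of independent centered vectors in $\mathbb R^\nu$, each of norm at most $\beta$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds $x$ with probability at most
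$$
K\nu^{5/2}\exp\{-cx/(\nu^{5/2}\beta)\}.
$$
Here $K$ and $c$ are absolute.

By (6), outside probability $e^{-L}/2$ both $H$ and $W$ are $L^{K_1+2}$-Lipschitz on the ball. Take a net of mesh $\delta L^{-K_1-2}/8$. The values on the net form a real vector of dimension $\nu\le L^K$. Apply Zaitsev's theorem with $\beta=2\sqrt{\nu/n}$ and $x=\delta/8$. The failure probability is at most $\exp(-n^{1/3})$.

The resulting normal vector and the vector of values of $W$ have covariance matrices within $\nu\eta$ in operator norm. Their square roots are therefore within $\sqrt{\nu\eta}$. Generating both from one standard normal vector, we make their values differ by at most $\delta/8$ at every net point, outside probability $2\nu\exp\{-c/(\nu\eta)\}$.

Combining the couplings gives $\sup|H-W|\le\delta/2$ on the ball, outside probability $e^{-L}$. Now use (4). ∎

**Step 3: sites with $\|z\|\le e^{\ln^3n}$.** Apply Lemma 1 to $H=F_n(\Lambda z+\cdot)$ with $L=\lceil(\ln\|z\|)^{2/\gamma}\rceil$. Every term in the covariance error contains a factor $\phi_l(\Lambda z+t)$ or $\phi_l(2\Lambda z+t+s)$, so the error is $O(e^{-c\|z\|})$. Thus $\mathcal X(F_n,0,z,L)$ has probability at most $2\exp(-\ln^2\|z\|)$.

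The sum of these bounds over $\|z\|\ge r_n$ tends to zero. When the event fails, the bad cluster of $z$ has diameter at most $4L$. This proves the first bound.

**Step 4: all translates at once.** For $\theta\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, put
$$
H_{\theta,l}(t)=n^{-1/2}\sum_{j:J_j=l}e^{i(\theta_j+t\cdot Z_j)}.
$$
Write $v\cdot Z=(v\cdot Z_j)_{j\le n}$. Then $H_0=T_n$ and $H_\theta(v+\cdot)=H_{\theta+v\cdot Z}$. We shall show that whp no $\theta$ produces a long bad path.

For $0\le i\le I=\lceil\log_2(2n)\rceil$, set
$$
L_i=\lceil(\ln n)^{2/\gamma}\rceil\, n^{5i},\qquad\varepsilon_i=n^{-3-5i},\qquad\delta_i=\delta/2-2in^{-2}.
$$
Let $Z_j^{(i)}$ be $Z_j$ rounded down to $\varepsilon_i\mathbb Z^d$. Let $\mathcal F_i$ be generated by these rounded values and the labels, and define $H_\theta^{(i)}$ using the rounded values. For large $n$,
$$
|H_\theta-H_\theta^{(i)}|\le K\sqrt n\,L_i\varepsilon_i\le n^{-2}\qquad\text{on }\{|t|\le K_0L_i\}.\tag{8}
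$$

Replace each $f_l$ by its averages over the cells of $\varepsilon_0\mathbb Z^d$. By Poincaré's inequality, this changes the law of the labelled sample by $O(n\varepsilon_0)$ in total variation. We may therefore use the modified law for the rest of this step. The grids are nested, so, given $\mathcal F_i$, the $Z_j$ are independent and uniform on their cells of side $\varepsilon_i$.

Let $\mu$ be the uniform probability measure on $\mathbb T^n$, and put
$$
E_i=\{\theta:\mathcal X(H_\theta^{(i)},\delta_i,0,L_i)\text{ occurs}\},\qquad p_i=\mu(E_i).
$$
The set $E_i$ is determined by $\mathcal F_i$.

*The initial scale.* Fix the data and draw $\theta$ from $\mu$. Whp the empirical moments of order at most $2d+4$ are bounded by a constant, and then $H_\theta^{(0)}$ is regular by the Marcinkiewicz–Zygmund inequality. Its components are independent and have zero pseudo-covariance. On the relevant ball their covariances are
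$$
w_l\phi_l(t-s)+n^{-1/2}F_{n,l}(t-s)+O(L_0\varepsilon_0).
$$
By (7), Lemma 1 applies, and whp $p_0\le2\exp(-\ln^2n)$.

*The recursion.* Let $\theta\in E_{i+1}$. Its path visits the spheres of radii $L_{i+1}$ and $2L_{i+1}$ about $0$. Choose $z_1,z_2\in L_i\mathbb Z^k$ on these two spheres, each within $L_i$ of the path. The path leaves both boxes $D(z_1,2L_i)$ and $D(z_2,2L_i)$. Using (8) at scale $i+1$, translating, and using (8) at scale $i$, we obtain
$$
\theta+\Lambda z_1\cdot Z\in E_i,\qquad\theta+\Lambda z_2\cdot Z\in E_i.
$$
There are at most $(5n^5)^{2k}$ possible pairs. Translation invariance of $\mu$ gives
$$
p_{i+1}\le\sum_{z_1,z_2}\mu\{\theta\in E_i:\ \theta+v\cdot Z\in E_i\},\qquad v=\Lambda(z_2-z_1).
$$

Some coordinate of $v$ has modulus at least $cL_{i+1}$, and $\varepsilon_iL_{i+1}\ge n^2$. A uniform variable on an interval of length $\ell$, reduced modulo $2\pi$, has density at most $1+2\pi/\ell$ relative to the uniform law. Hence, given $\mathcal F_i$, the vector $v\cdot Z$ has density at most $(1+1/n)^n\le e$ relative to $\mu$. Therefore
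$$
\mathbb E(p_{i+1}\mid\mathcal F_i)\le e\,(5n^5)^{2k}p_i^2.
$$
Put $b=n^{10k+2}$. By Markov's inequality, outside probability $I/n$ we have $p_{i+1}\le bp_i^2$ for all $i<I$. Since $bp_0\le1/n$ whp, it follows that whp
$$
p_I\le(bp_0)^{2^I}\le n^{-2n}.
$$

*From small measure to emptiness.* Suppose that $\mathcal X(H_\theta,\delta/4,0,L_I)$ occurs for some $\theta$. Changing every phase by at most $\pi/n$ changes $H_\theta$ uniformly by at most $\pi/\sqrt n$. By (8), all these perturbed phase vectors belong to $E_I$. They have measure $n^{-n}>p_I$, a contradiction.

Taking $\theta=\Lambda z\cdot Z$, we conclude that whp $\mathcal X(T_n,\delta/4,z,L_I)$ fails for every $z$. Here $L_I\le e^{K\ln^2n}$. If $\|z\|>e^{\ln^3n}$, then $|\mathbb ET_n|\le\delta/4$ on all windows of $D(z,2L_I)$, so $\mathcal X(F_n,0,z,L_I)$ fails too. This proves the second bound. ∎

### 6.2. Two lemmas on percolation

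**Lemma 2.** *There is $\epsilon_k>0$ with the following property. Suppose that $0$ is $2\delta$-bad for $W$ with probability at most $\epsilon_k$. Suppose also that for each integer $R\ge10$ there is a field $W^R$ such that:*

- *its restrictions to the windows of two sets of sites at distance at least $R$ are independent;*
- *on each window, $\mathbb P(\sup|W-W^R|>\delta/R)\le\epsilon_ke^{-R}$.*

*Then (4) holds with $\gamma=1/4$.*

*Proof.* Put $L_i=10^{i+1}$, $\delta_0=2\delta$ and $\delta_{i+1}=\delta_i-2\delta/L_i$, so that $\delta_i\ge\delta$. Let
$$
q_i=\mathbb P\{\mathcal X(W,\delta_i,0,L_i)\},\qquad e_i=(5L_i)^k\epsilon_ke^{-L_i},\qquad b=41^{2k}.
$$
Choose two boxes as in Step 4. There are at most $b$ choices, and the boxes are at distance at least $L_i$. Replacing $W$ by $W^{L_i}$, using independence, and replacing back gives
$$
q_{i+1}\le b\{(q_i+e_i)^2+2e_i\}.
$$
For small $\epsilon_k$ we have $q_0\le21^k\epsilon_k\le(8be)^{-1}$ and $e_i\le(32b^2)^{-1}e^{-2^{i+1}}$. Induction yields $q_i\le(8b)^{-1}e^{-2^i}$.

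If $2L_i\le L<2L_{i+1}$, a union bound over the starting site bounds the probability in (4) by $(2L+1)^ke^{-2^i}$. This suffices because $\log_{10}2>1/4$. ∎

**Lemma 3.** *Let $k\ge2$ and $r_n=\lceil\ln\ln n\rceil$. Suppose that the conclusion of Theorem 1 holds and $n$ is large. Let $G$ be the nearest-neighbour component of $0$ in $D(0,r_n)\cup\{\text{good sites}\}$. Then $G$ is infinite. For integers $n^{1/10}\le R\le n$, the corresponding component $G_R$ formed within $D(0,R)$ has at least $R^k/(\ln n)^K$ sites.*

*Proof.* We use the following fact, valid in $\mathbb Z^k$ and in a box [7, 22]. If a set $U$ and its complement are nearest-neighbour connected, then the set $\partial U$ of sites in $U$ having a nearest neighbour in the complement is connected by paths.

Suppose that $G$ is finite, and let $U$ be the infinite component of its complement. Then $\partial U$ lies in one bad cluster, avoids $D(0,r_n)$, and meets both halves of the first coordinate axis. This contradicts the bound $o(\|z\|)$ on diameters.

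Thus $G$ is infinite, and $G_R$ reaches the boundary of $D(0,R)$. Let $U$ be a component of $D(0,R)\setminus G_R$. Again $\partial U$ lies in one bad cluster, hence in a cube of side $(\ln n)^K$. The box with this cube removed is connected and meets $G_R$, so it contains no site of $U$. Every site of the box is therefore within $(\ln n)^K+1$ of $G_R$, which gives the count. ∎

### 6.3. Proof of Theorem 2: the transition for normal data

**Part (a).** For each sample, $\mathcal C$ is Lipschitz on $\mathbb R^d$. It therefore suffices to find an unbounded subset of $A_n$ on which $\sqrt n|\mathcal C|$ is at least some constant larger than $u$. A neighbourhood of fixed radius of that set then lies in $A_n$.

Taking a linear image of the data restricts $\mathcal C$ to a subspace, and translating the data leaves $|\mathcal C|$ unchanged. So we may assume that $Z_1$ is standard normal in $\mathbb R^d$.

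*The local rule.* Put $N=d-6$ and write $t=(s,y)\in\mathbb R^6\times\mathbb R^N$. For a continuous function $F$, define
$$
\Gamma_F(s)=\big(\operatorname{Re}F(s,e_l)-\operatorname{Re}F(s,-e_l)\big)_{l\le N},\qquad y_F(s)=\Gamma_F(s)/|\Gamma_F(s)|,
$$
where the $e_l$ are the coordinate vectors. Take $k=6$, $\Lambda z=(Nz,0)$, $Q=[0,N]^6\times\{|y|\le1\}$ and $\delta=N^{-3}$. Declare that $F\notin\mathcal B$ exactly when
$$
\Gamma_F(s)\ne0\quad\text{and}\quad\operatorname{Re}F(s,y_F(s))>0.35\sqrt N\qquad\text{for all }s\in[0,N]^6.\tag{9}
$$

We check the hypotheses of Lemma 2 for large $N$. The constants in this check are absolute.

Let $U=\operatorname{Re}W$, which has covariance $\frac12e^{-|t-t'|^2/2}$. For fixed $s$, the coordinates of $\Gamma=\Gamma_W(s)$ are independent with variance $1-e^{-2}$. For $|y|=1$ we have $\operatorname{cov}\{U(s,y),\Gamma_l\}=e^{-1}\sinh y_l$. Given $\Gamma$, the variable $U(s,y_W(s))$ is thus normal, with variance at most $1/2$ and mean
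$$
\frac{\sum_l\Gamma_l\sinh(\Gamma_l/|\Gamma|)}{e-e^{-1}}\ge\frac{|\Gamma|}{e-e^{-1}}\ge0.425\,|\Gamma|.
$$
Since $\sqrt{1-e^{-2}}>0.92$, outside probability $Ke^{-cN}$ we have
$$
|\Gamma_W(s)|\ge0.9\sqrt N,\qquad U(s,y_W(s))\ge0.37\sqrt N.\tag{10}
$$
With probability tending to one as $N\to\infty$, (10) therefore holds throughout an $N^{-5}$-net of $[0,N]^6$.

The process $(t,v)\mapsto v\cdot\nabla U(t)$, $|v|\le1$, has $L^2$ increments at most $K(|t-t'|+|v-v'|)$. Sudakov–Fernique gives $\mathbb E\sup_Q|\nabla U|\le KN^{3/2}$. So $U$ is $N^2$-Lipschitz on $Q$ with probability tending to one.

On these two events, let $\sup_Q|F-W|\le3\delta$, and let $s$ be within $N^{-5}$ of a net point $s_0$. Each coordinate of $\Gamma_F(s)-\Gamma_W(s_0)$ is $O(N^{-3})$. Hence $|y_F(s)-y_W(s_0)|=O(N^{-3})$, and
$$
\operatorname{Re}F(s,y_F(s))\ge0.37\sqrt N-O(1/N).
$$
Thus $F$ satisfies (9), and $0$ is not $2\delta$-bad for $W$.

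Next write $W=q*\xi$, where $\xi$ is complex white noise and $q(t)=(2/\pi)^{d/4}e^{-|t|^2}$. Define $W^R$ by multiplying $q$ by a smooth cutoff in $s$, equal to one for $|s|\le RN/8$ and zero for $|s|\ge RN/4$. This field has the independence required in Lemma 2.

The discarded kernel and its unit directional derivatives have $L^2$ norms at most $Ke^{-R^2N^2/100}$. Sudakov–Fernique and Markov's inequality give
$$
\mathbb P\Big(\sup_Q|W-W^R|>\delta/R\Big)\le KRN^{9/2}e^{-R^2N^2/100}\le\epsilon_6e^{-R}
$$
for large $N$ and all $R\ge10$. Choose $d_0\ge12$ so that Lemma 2 applies and $0.35\sqrt{d-6}>\sqrt d/3$ for every $d\ge d_0$.

*Connection to the origin.* Fix $d\ge\max(d_0,9u^2)$ and let $n\to\infty$. Theorem 1 and Lemma 3 apply. Over the cube of each good site lies the continuous surface $s\mapsto(s,y_{F_n}(s))$, and the surfaces over neighbouring good cubes agree on their common face. Since $\phi>0$, on these surfaces
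$$
\sqrt n\,|\mathcal C|\ge\operatorname{Re}F_n>0.35\sqrt N>u.
$$
On the ball $B_n=\{|t|\le\frac12\sqrt{\ln n}\}$ we have $\phi\ge n^{-1/8}$, so $B_n\subset A_n$ whp by (7). This ball contains the windows of $D(0,r_n+1)$. Hence the surfaces over all good sites of the infinite set $G$ lie in $A_n$. This proves (a).

**Part (b).** By affine equivariance we may again take $Z_1$ standard normal. Use the rule
$$
k=d,\quad\Lambda z=z/\sqrt d,\quad Q=[0,d^{-1/2}]^d,\quad\mathcal B=\{F:\sup\nolimits_Q|F|\ge u-2\},\quad\delta=1.
$$
A $\delta$-bad path for $W$ yields a chain of points at which $|W|\ge u-3$, with Euclidean steps at most $2$.

*Verification of (4).* Let $\rho_i=10^{i+1}$. Let $Y(x,i)$ be the event that such a chain joins the Euclidean ball $B(x,\rho_i)$ to the complement of $B(x,2\rho_i)$. Fix a $\rho_{i-1}$-net of $B(x,3\rho_i)$ with at most $61^d$ points. Then $Y(x,i)$ implies $Y(x_1,i-1)\cap Y(x_2,i-1)$ for two net points with $|x_1-x_2|\ge8\rho_{i-1}$.

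Iterating produces one of at most $61^{2d\,2^i}$ binary trees. Its $2^i$ leaves are balls of radius $10$, and $\sup|W|\ge u-3$ on each of them. The leaf balls below a node of level $j$ lie within $10\rho_j/3$ of that node. So leaves whose last common ancestor has level $j$ are at distance at least $\rho_{j-1}$.

For any choice of one point in each leaf, the row sums of the covariance matrix are consequently at most $1+\sum_{j\ge1}2^{j-1}e^{-\rho_{j-1}^2/2}\le2$. The sum over leaves of $\sup|W|$ is therefore a supremum of real Gaussian variables of variance at most $2^i$. By Sudakov–Fernique its mean is at most $K\sqrt d\,2^i$, with $K$ absolute. Borell–TIS gives
$$
\mathbb P\{Y(x,i)\}\le61^{2d\,2^i}\exp\{-2^{i-1}(u-3-K\sqrt d)^2\}\le e^{-2^i}
$$
when $u\ge C_0\sqrt d$ and $C_0$ is large. A union bound over starting sites gives (4) with $\gamma=1/4$.

*The filter.* Put $b=\sqrt{\ln n}$ and fix $\varepsilon\in(0,1)$. For $|t|\ge b$ we have $\sqrt n\phi(t)\le1$, so all points of $A_n$ there lie in bad windows. The sites whose windows meet $A_n$ are connected by paths. Theorem 1 thus gives $A_n\subset B(0,(1+\varepsilon)b)$ whp.

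Let $b'=(b^2-\ln b)^{1/2}$. On $B(0,b')$ we have $\sqrt n\phi\ge\sqrt b$. By (7) and (1), whp this ball lies in $A_n$ and $\sqrt n(\tilde\phi-\phi)=F_n+o(1)$ uniformly on it.

*The error.* Write $v_n=\mathcal V(B(0,b))$. We have $\mathbb E|F_n|^2=1-\phi^2$. Expanding the fourth moments gives
$$
|\operatorname{cov}\{|F_n(t)|^2,|F_n(s)|^2\}|\le K\{\phi(t-s)^2+\phi(t+s)^2+\phi(t)^2\phi(s)^2+1/n\}.
$$
By Chebyshev's inequality, $B(0,b')$ contributes $\{1+o_P(1)\}v_n$ to $n\int|\tilde\phi\mathbb 1_{A_n}-\phi|^2$. Since $|\tilde\phi|\le|\mathcal C|$, the remaining frequencies contribute, whp, at most
$$
6\int_{|t|>b'}n\phi^2+4\int_{b'<|t|\le(1+\varepsilon)b}|F_n|^2.
$$
The first term is $O(b^{d-1})$, and the second has mean at most $\{K\varepsilon+o(1)\}v_n$. As $\varepsilon$ is arbitrary, $n(2\pi)^d\|\hat f_{SC}-f\|_2^2/v_n\to1$ in probability.

Finally, the integrand of $n(2\pi)^dR_n$ is at most $\min(1,n\phi^2)$ and tends to one uniformly on $\sqrt b\le|t|\le b'$. Hence $n(2\pi)^dR_n\sim v_n$. ∎

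### 6.4. Proof of Theorem 3: normal scores of ranks

Ranks are distribution-free here, so take $Z_1$ standard normal. Put $\Delta_j=\hat Z_j-Z_j$. We first note that
$$
\sum_j|\Delta_j|^2\le K\ln^3n\quad\text{whp}.\tag{11}
$$
Indeed, by Bernstein's inequality, whp the $j$th uniform order statistic is within $K\sqrt{j\ln n}/n$ of $j/(n+1)$ for all $\ln^2n\le j\le(n+1)/2$. Since $(\Phi^{-1})'(p)\le K/p$ for $p\le3/4$, the corresponding squared score error is at most $K\ln n/j$. Each smaller rank contributes at most $K\ln n$. The upper half is symmetric, and (11) follows.

Rotate the construction of Section 6.3(a) so that its base space is
$$
E=\operatorname{span}\{e_{2i-1}+e_{2i}:1\le i\le6\}\subset\mathbb R^d.
$$
Let $\Omega_n$ be the set of $t\notin B_n$ that lie within distance $2$ of $E$ and satisfy $|t|\le n^{1/5}$. For large $n$, deleting any one coordinate of $t\in\Omega_n$ leaves a vector of length at least $|t|/2$. Taylor's formula and (11) give, uniformly on $\Omega_n$,
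$$
\sqrt n(\mathcal C^{\rm rk}-\mathcal C)(t)=\frac i{\sqrt n}\sum_lt_l\sum_j\Delta_{jl}e^{it\cdot Z_j}+O(n^{-1/10}\ln^3n).
$$

Condition on the $l$th coordinate of all observations. The terms of the inner sum are then independent, with moduli $|\Delta_{jl}|$ and means of modulus at most $|\Delta_{jl}|e^{-|t|^2/8}$. Apply Hoeffding's inequality on an $n^{-2}$-net of $\Omega_n$, and extend to $\Omega_n$ using $\max_j|Z_j|\le\ln n$ whp. The first term on the right is whp at most
$$
K|t|(\ln n)^{3/2}\big(e^{-|t|^2/8}+n^{-1/2}\ln n\big)+o(1)=o(1),
$$
uniformly on $\Omega_n$. On $B_n$, (11) directly gives $|\mathcal C^{\rm rk}-\mathcal C|\le Kn^{-1/2}\ln^2n$. Thus $B_n\subset A_n^{\rm rk}$ whp.

Take $R=\lfloor cn^{1/5}\rfloor$ with $c$ small. The surfaces over the good sites of $G_R$ now lie in $A_n^{\rm rk}$. By the gradient bound (7), so do their neighbourhoods of radius $(\ln n)^{-K}$. Lemma 3 yields
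$$
\mathcal V(A_n^{\rm rk})\ge n^{6/5}/(\ln n)^K\ge n^{7/6}.
$$
If this volume is finite, the two quantities in the theorem equal $(2\pi)^{-d}\int_{A_n^{\rm rk}}|\tilde\phi|^2$ and $(2\pi)^{-d}\int_{A_n^{\rm rk}}\tilde\phi\,\overline{\mathcal C^{\rm rk}}$, with $\tilde\phi$ computed from the scores. Both integrands are at least $c_n^2/4$ by (1). ∎

### 6.5. Proof of Theorem 4: percolation in the plane

Write $t=(\sigma,\tau)$. Let $\psi(x)=\pi x/\sinh(\pi x)$ be the standard logistic characteristic function. We shall choose a large integer $M>\max(80,4u)$, put $\lambda=\exp(M^5)$, then choose a large $B\ge M$, and finally a small $\eta\le10^{-3}$.

Take weights $w=(2,1,2,1)/6$ and centered components with
$$
\phi_1=\phi_2=\psi(\eta\sigma)\psi(\eta\tau/\lambda),\qquad\phi_3=\phi_4=\psi(\eta\sigma/\lambda)\psi(\eta\tau).
$$
These satisfy (A), and $T_n$, $F_n$ and $W$ refer to them. The observed mixture is obtained by moving the four components to the centres $(0,0)$, $(0,2)$, $(1,0)$ and $(1,3)$. Writing $V=T_n$, its ECF satisfies
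$$
\sqrt n\,\mathcal C=V_1+V_2e^{2i\tau}+e^{i\sigma}(V_3+V_4e^{3i\tau}),\qquad V=F_n+(2g_1,g_1,2g_3,g_3).\tag{12}
$$
Here $g_l=\sqrt n\phi_l/6$ is positive and $|\nabla\ln g_l|\le2\pi\eta$.

The first pair of amplitudes will be large on rare vertical strips, and the second pair on rare horizontal strips. The frequencies $2$ and $3$ prevent either pair from blocking the other.

**Step 1: a deterministic crossing property.** Call $t_0$ *passable* if, for some $M_*\ge M$:

- (i) one of $(V_1,V_2)(t_0)$ and $(V_3,V_4)(t_0)$ is within $M_*/10$ of $(2M_*,M_*)$ in each coordinate;
- (ii) $\sum_l|V_l(t)-V_l(t_0)|\le M_*/10$ whenever $|t-t_0|\le100$.

We claim that $\{\sqrt n|\mathcal C|>M/4\}$ then crosses, in both directions, every axis-parallel rectangle in $B(t_0,100)$ whose sides are at least $40$.

Freeze $V$ at $t_0$, so that (12) becomes $P=\alpha(\tau)+e^{i\sigma}\beta(\tau)$. In the first case of (i),
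$$
|\alpha|\ge0.8M_*,\quad|\alpha(0)|\ge2.8M_*,\quad|\alpha(2\pi/3)|\le1.94M_*,\quad\beta(0)=\beta(2\pi/3).
$$
In the second case,
$$
|\beta|\ge0.8M_*,\quad|\beta(0)|\ge2.8M_*,\quad|\beta(\pi)|\le1.2M_*,\quad\alpha(0)=\alpha(\pi).
$$
In both cases $\big||\alpha(\tau_0)|-|\beta(\tau_0)|\big|>0.4M_*$ for some $\tau_0$, and $|\alpha|+|\beta|>0.4M_*$ everywhere. An arbitrarily small change of the coefficients preserves these two properties and ensures that neither $\alpha$ nor $\beta$ vanishes.

Now $|P|>0.4M_*$ on the horizontal lines $\tau\in\tau_0+2\pi\mathbb Z$. The same holds on the curves $\sigma\in\arg\alpha(\tau)-\arg\beta(\tau)+2\pi\mathbb Z$, where $|P|=|\alpha|+|\beta|$.

The argument has total variation at most $2\pi$ on one turn of a circle avoiding zero. Between consecutive horizontal lines, each curve therefore has horizontal extent at most $10\pi$. Since $12\pi<40$, one of its translates fits in any vertical band of width $40$. These arcs and lines provide both crossings, and (ii) transfers them to (12). This proves the claim.

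Call a square of the grid $40\mathbb Z^2$ passable if all its points are. For each two passable squares sharing a side, take a lengthwise crossing of their union. Also take both crossings of each passable square. A horizontal and a vertical crossing of the same square must meet. Hence the crossings belonging to a side-connected family of passable squares form a connected set.

**Step 2: the local rule.** Put $\ell=M\lambda/\eta$, $k=2$, $\Lambda z=\ell z$, $Q=[0,2\ell]^2$ and $\delta=1/100$. Declare that $F\notin\mathcal B$ exactly when the following three conditions hold.

- (a) On $Q$ we have $|F|\le B$, and $|F(t)-F(t')|\le1$ whenever $|t-t'|\le100$.
- (b) For some interval $I\subset[0,\ell]$ of length $1/\eta$, both $|F_1-2M|$ and $|F_2-M|$ are at most $M/10$ on $I\times[0,2\ell]$.
- (c) The same holds for $(F_3,F_4)$ on a strip $[0,2\ell]\times I'$, with $I'\subset[0,\ell]$ of length $1/\eta$.

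Consider a good site for $F_n$. Let $t_0$ lie in its vertical strip, at distance at least $100$ from the boundary of the strip. If $g_3(t_0)>\max\{10B,g_1(t_0)\}$, take $M_*=g_3(t_0)$. Otherwise take $M_*=M+g_1(t_0)$. In both cases (i) holds, and $g_1(t_0)+g_3(t_0)\le12BM_*$. The sum in (ii) is at most
$$
4+36BM_*(e^{200\pi\eta}-1)\le M_*/10
$$
for small $\eta$. So $t_0$ is passable. The same argument applies to the horizontal strip.

The two strips of a good site overlap in a square of side $1/\eta$. The same is true of a suitable pair of strips from any two neighbouring good sites. Thus a nearest-neighbour connected set of good sites yields a side-connected family of passable squares.

**Step 3: verification of Lemma 2.** In the coordinates $(\eta\sigma,\eta\tau/\lambda)$, the fields $W_1,W_2$ have covariances $w_l\,\psi\otimes\psi$. The window becomes $[0,2M\lambda]\times[0,2M]$, and the strips have size $1\times2M$. The other pair is treated symmetrically.

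We have $\psi=q*q$ with $q(x)=\sqrt{\pi/2}\operatorname{sech}(\pi x)$. So these fields are convolutions of white noise with exponentially decaying kernels. Cut the kernels off smoothly between radii $\rho/2$ and $\rho$. The truncated fields have dependence range $2\rho$. By Borell–TIS, on any unit square,
$$
\mathbb P(\sup|\text{truncation error}|>x)\le K\exp(-cx^2e^{\rho}),\tag{13}
$$
with absolute constants.

Define $W^R$ by taking $\rho=RM/4$ for each pair, in its own coordinates. Windows of sites at distance at least $R\geq 10$ are separated by at least $(R-2)M>2\rho$, so independence holds. By (13), the error probability on a window is at most
$$
KM^2\lambda\exp(-cR^{-2}e^{RM/4})\le\epsilon_2e^{-R}
$$
for all $R\ge10$, once $M$ is large.

To find a strip, work in the same coordinates and put $h(t)=M\exp\{-|t|^2/(10^4M^2)\}$. Then $|h-M|\le M/2000$ on $[0,1]\times[0,2M]$. The function $h/M$ is the characteristic function of a normal density $\chi$ with scale of order $1/M$. If $f_0$ is the product of two standard logistic densities, then
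$$
\|(2h,h)\|_{CM}^2\le KM^2\int\chi^2/f_0\le KM^4.
$$
For large $M$, with probability at least $1/2$ both $|W_1|$ and $|W_2|$ are at most $M/50$ on the strip. By (5), the pair is therefore within $M/40$ of $(2M,M)$ on the whole strip with probability at least $e^{-KM^4}$.

Choose $\lfloor\sqrt\lambda\rfloor$ admissible strips at mutual distances greater than $2\sqrt\lambda$, and truncate at $\rho=\sqrt\lambda$. On each strip, independently, the truncated pair is within $M/30$ of $(2M,M)$ with probability at least $e^{-KM^4}/2$. Since $\sqrt\lambda=e^{M^5/2}$, some strip succeeds with probability tending to one as $M\to\infty$. By (13) and a union bound over the strips, the original pair is within $M/20$ of $(2M,M)$ on such a strip, again with probability tending to one.

None of these probabilities depends on $\eta$. Fix $M$ large. By continuity of the rescaled fields, we can then choose $B$ large and $\eta$ small so that, with probability as close to one as we wish, $W$ satisfies (a) with the bounds $B-1$ and $1/2$.

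Outside probability $\epsilon_2$, every $F$ within $3\delta$ of $W$ now satisfies (a)–(c). Thus Lemma 2, Theorem 1 and Lemma 3 apply.

**Step 4: connection to the origin.** On $\{|t|\le2(\ln\ln n)^2\}$ we have $g_1,g_3\ge n^{0.4}$ for large $n$, and $|F_n|\le\ln n$ whp. Every point with $|t|\le(\ln\ln n)^2$ is then passable, with $M_*=\max(g_1,g_3)$. This disc contains the windows of $D(0,r_n+1)$.

By Lemma 3, the square $[0,40]^2$ therefore belongs whp to an infinite side-connected family of passable squares. On its left side, (12) gives $\sqrt n\operatorname{Re}\mathcal C\ge g_1+g_3-4\ln n>u$. That side joins the origin to the crossings of Step 1.

So $A_n$ contains an unbounded set on which $\sqrt n|\mathcal C|>M/4>u$. The Lipschitz argument at the start of Section 6.3 gives infinite volume, both in the plane and in any higher dimension. ∎

### 6.6. Proof of Theorem 5: the star-shaped filter

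The argument applies penalized model selection [4] along each ray. Write $D=\mathcal C-\phi$, so that $\mathbb E|D|^2\le1/n$, and put
$$
\Xi=\int_{|\omega|=1}\ \sup_{r\ge0}\int_0^r\{|D(s\omega)|^2-c_n^2/2\}\,s^{d-1}ds\,d\omega.
$$

**Step 1: reduction to $\Xi$.** Let $S$ be star-shaped with finite volume. The inequalities in this step are first obtained on each ray, where all terms are finite, and then integrated over directions. Put $T=S_n\setminus S$. Maximality in (3) gives
$$
\int_{S\setminus S_n}(|\mathcal C|^2-c_n^2)\le0\le\int_T(|\mathcal C|^2-c_n^2).\tag{14}
$$
Let $\hat\phi=\tilde\phi\mathbb 1_{S_n}$. By (1), $|\tilde\phi-\mathcal C|\le c_n$ everywhere. Together with the first inequality in (14), this gives $\int_S|\hat\phi-\mathcal C|^2\le c_n^2\mathcal V(S)$. Hence
$$
\mathbb E\int_S|\hat\phi-\phi|^2\le10\,\mathcal V(S)/n.
$$

Next use $|\mathcal C|^2\le3|\phi|^2+\frac32|D|^2$ and the second inequality in (14):
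$$
\int_T|\mathcal C|^2\le3\int_{S^c}|\phi|^2+\frac32\int_T(|D|^2-c_n^2/2)+\frac34\int_T|\mathcal C|^2.
$$
Since $S\cup S_n$ is star-shaped, the middle integral is at most $\Xi+c_n^2\mathcal V(S)/2$. Therefore
$$
\int_{S^c}|\hat\phi-\phi|^2\le2\int_{S^c}|\phi|^2+2\int_T|\mathcal C|^2\le26\int_{S^c}|\phi|^2+24\,\frac{\mathcal V(S)}n+12\,\Xi.
$$
By Parseval's identity it remains to prove $\mathbb E\Xi\le K/n$. Taking $S=\{0\}$ above will then also show that $\mathcal V(S_n)<\infty$ almost surely.

**Step 2: the bound on $\Xi$.** Fix $\omega$. Let $\mu_r$ be the probability measure on $[0,r]$ with density proportional to $s^{d-1}$; this density is at most $d/r$. Put $Y_r=\sqrt n\,\|D(\cdot\,\omega)\|_{L^2(\mu_r)}$, so that $\mathbb EY_r^2\le1$.

Let $r_i=(9/8)^{i/d}$ for $i\in\mathbb Z$. For $n\ge10$ we have $nc_n^2/2\ge1.8$. Considering each range $r_{i-1}\le r\le r_i$, we see that the supremum in the definition of $\Xi$ is at most
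$$
\frac1{nd}\sum_ir_i^d\,(Y_{r_i}^2-1.6)_+.
$$
It suffices to show that, uniformly in $\omega$,
$$
\mathbb E(Y_r^2-1.6)_+\le Kr^{-d-1},\qquad r\ge1.\tag{15}
$$

*The case $r\le(1+I_f)n^{10}$.* The variable $\sqrt n\,Y_r$ is the supremum of a centered empirical sum indexed by the unit ball of $L^2(\mu_r)$. The summands are bounded by $2$. By Cauchy–Schwarz, their variances are at most
$$
\Big\{\iint|\phi((s-s')\omega)|^2\,d\mu_r\,d\mu_r\Big\}^{1/2}\le(dI_f/r)^{1/2}=:v.
$$
Bousquet's form of Talagrand's inequality [6] states that such a supremum $U$ satisfies
$$
\mathbb P(U\ge\mathbb EU+x)\le\exp\{-x^2/(2nv+8\,\mathbb EU+4x/3)\}.
$$
Thus $\mathbb P(Y_r\ge1+y)\le\exp\{-cy\min(\sqrt r,\sqrt n)\}$ for $y\ge1/4$. In the present range the minimum is at least $cr^{1/20}$. Integrating the tail proves (15).

*The case $r>(1+I_f)n^{10}$.* Here $\sqrt n\|\phi(\cdot\,\omega)\|_{L^2(\mu_r)}\le0.01$ for $n\ge n_0(d)$. So $Y_r^2>1.6$ implies
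$$
\frac1n\sum_{j\ne j'}\int e^{is\,\omega\cdot(Z_j-Z_{j'})}d\mu_r(s)>\frac12.
$$
Integration by parts gives $|\int e^{isx}d\mu_r|\le2d/(r|x|)$. Call a pair *close* if $|\omega\cdot(Z_j-Z_{j'})|\le8dn/r$. The pairs that are not close contribute at most $1/4$ to the last display. Hence there are at least $n/8$ unordered close pairs.

For $n\ge n_0(d)$, the graph of close pairs therefore contains a forest with $q=4(d+2)$ edges. By Plancherel's identity and Cauchy–Schwarz, $\omega\cdot Z_1$ falls in any given interval of length $16dn/r$ with probability at most $K\sqrt{n/r}$. Removing leaves one at a time and summing over forests, we obtain
$$
\mathbb P(Y_r^2>1.6)\le\big(Kn^2\sqrt{n/r}\,\big)^q\le Kr^{-q/4}=Kr^{-d-2}.
$$
Since $Y_r^2\le4n\le4r$, (15) follows. This proves the oracle inequality.

**Step 3: consequences.** Growing balls of volume $o(n)$ give consistency. If $|\phi|$ is nonincreasing along rays, take $S=\{|\phi|^2\ge1/n\}$. The expression in braces in the theorem is then at most $34\int\min(|\phi|^2,1/n)$. For $0\le p\le1$,
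$$
\frac{p(1-p)}{1+(n-1)p}\ge\frac12\min(p,1/n)-\frac pn.
$$
The risk is therefore at most $68R_n+(K+68\|f\|_2^2)/n$. ∎
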